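\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,latexsym}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newenvironment{pf*}[1]{\smallbreak\noindent{\it #1}}{\hfill$\Box$\smallbreak}
\newcounter{remark}
\newenvironment{rmk}{\refstepcounter{remark}\smallbreak\noindent
  {\em Remark \theremark.}}{\smallbreak}
\newcommand{\realR}{\mathbb{R}}

\begin{document}
\title{A Short Proof of Robustness for the\\ Data-driven Riccati Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rantzer showed that the feedback gain computed from a data-driven Riccati equation satisfies the Bellman equation of the true linear system up to a factor $1/(1-2\delta)$, provided that $\delta=\beta^2\rho(\rho+2)<1/2$. Here $\beta^2$ bounds the optimal $Q$-matrix for unit cost weights and $\rho$ bounds the error in the estimated model.

We give a shorter, self-contained proof. Two scalar multiples of the true $Q$-matrix bound an interval that is invariant under the data-driven Riccati map. Existence of a solution and the performance bound both follow from this observation. The argument needs only $\delta<1$, and one further step improves the factor to $1/(1-\delta^2)$.
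\end{abstract}

\section{Introduction}
Treating an estimated model as if it were exact has been a standard design principle since the self-tuning regulator \cite{astrom}. Stability guarantees for such schemes were obtained in \cite{goodwin}, while the examples in \cite{rohrs} showed how easily adaptive loops can be upset by unmodeled dynamics. In the linear quadratic case, the analysis leads to perturbation theory for the Riccati equation, studied for instance in \cite{konstantinov}.

Work on learning-based control has brought this question back into focus. Perturbation bounds were derived by a fixed point method in \cite{mania}, by a differential equation method in \cite{simchowitz} and by frequency domain arguments in \cite{newton}. Adaptive controllers for time-varying parameters are treated in \cite{bartos}. Rantzer \cite{rantzer,rantzerL4DC} gave a bound of a different kind, a matrix inequality for the true optimal cost over a single time step. It has explicit constants and remains useful when the gain is updated at every step. A counterpart for positive systems appears in \cite{bencherki}.

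This paper gives a simpler proof of that result, Theorem~1 in \cite{rantzer}. The original proof, which is the simplest earlier one known to us, uses a perturbation lemma and a comparison lemma, and applies both twice with the true and estimated systems interchanged. It also relies on uniqueness of stabilizing Riccati solutions. The proof below makes one estimate, at the true solution, and uses no theory of Riccati equations. Bracketing a value function by scaling the stage cost is the idea of relaxed dynamic programming, due to Lincoln and Rantzer \cite{lincoln}, and monotone iteration between a subsolution and a supersolution is classical \cite{amann}. Our contribution is to note that both ends of the bracket can be taken as multiples of the true solution.

\section{Notation}
We write $|x|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $|x|_X^2$ for $x^\top Xx$. Symmetric matrices are compared in the positive semi-definite order $\preceq$. For $X\succ0$ of size $n+m$, with blocks $X^{xx},X^{xu},X^{ux},X^{uu}$, put
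\begin{align*}
  \Pi(X)&:=\min_K\begin{bmatrix}I\\K\end{bmatrix}^\top X\begin{bmatrix}I\\K\end{bmatrix}\\
  &\phantom{:}=X^{xx}-X^{xu}(X^{uu})^{-1}X^{ux}.
\end{align*}
Completion of squares shows that the minimum is attained at $K=-(X^{uu})^{-1}X^{ux}$, called the minimizer for $X$. The first expression shows that $\Pi$ preserves order, that $0\prec\Pi(X)\preceq X^{xx}$ and that $\Pi(sX)=s\Pi(X)$ for $s>0$. The second shows that $\Pi$ is continuous.

\section{The Data-driven Riccati Equation}
Let $M=\begin{bmatrix}A&B\end{bmatrix}\in\realR^{n\times(n+m)}$. For the dynamics $x_{t+1}=Ax_t+Bu_t$ with stage cost $|x_t|^2+|u_t|^2$, the Riccati equation for $P\succeq0$ is
\begin{align}
  P=\min_K\left[I+K^\top K+(A+BK)^\top P(A+BK)\right].
  \label{eqn:P}
\end{align}
The expression in brackets equals $\begin{bmatrix}I&K^\top\end{bmatrix}Q\begin{bmatrix}I&K^\top\end{bmatrix}^\top$ with $Q=I+M^\top PM$. Hence \eqref{eqn:P} is equivalent to
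\begin{align}
  Q&=I+M^\top PM,& P&=\Pi(Q).
  \label{eqn:Q}
\end{align}

When $M$ is unknown, \cite{rantzer} works with the correlation matrices
\begin{align*}
  \Sigma_t&=\lambda^t\Sigma_0+\sum_{k=0}^{t-1}\lambda^{t-1-k}z_kz_k^\top,\\
  \hat\Sigma_t&=\sum_{k=0}^{t-1}\lambda^{t-1-k}x_{k+1}z_k^\top,
\end{align*}
where $z_k=\begin{bmatrix}x_k^\top&u_k^\top\end{bmatrix}^\top$, $0<\lambda<1$ and $\Sigma_0\succ0$. The \emph{data-driven Riccati equation} for $Q_t\succ0$, which goes back to $Q$-learning \cite{bradtke}, reads
\begin{align}
  \Sigma_t(Q_t-I)\Sigma_t=\hat\Sigma_t^\top\Pi(Q_t)\hat\Sigma_t.
  \label{eqn:data}
\end{align}
Multiplication by $\Sigma_t^{-1}$ on both sides turns \eqref{eqn:data} into the fixed point equation $Q_t=F(Q_t)$, where
\begin{align}
  F(X)&:=I+\hat M^\top\Pi(X)\hat M,& \hat M&:=\hat\Sigma_t\Sigma_t^{-1}.
  \label{eqn:F}
\end{align}
Like $\Pi$, the map $F$ is continuous and order preserving on the positive definite matrices.

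\section{Problem formulation}
The closed loop system of interest is
\begin{align}
  x_{t+1}&=Ax_t+Bu_t+w_t,& u_t&=K_tx_t+\epsilon_t,
  \label{eqn:loop}
\end{align}
where $K_t$ is the minimizer for $Q_t$, $w_t$ is a disturbance and $\epsilon_t$ is an excitation signal. We make the same two assumptions as \cite{rantzer}. First, $(A,B)$ belongs to the set $\mathcal M_\beta$ of pairs for which \eqref{eqn:Q} has a solution with $I\preceq Q\preceq\beta^2I$. Throughout, $Q$ and $P$ denote this solution. Second, the data satisfy
\begin{align}
  \left\|\begin{bmatrix}A&B\end{bmatrix}-\hat\Sigma_t\Sigma_t^{-1}\right\|\le\rho.
  \label{eqn:rho}
\end{align}
The task is to show that \eqref{eqn:data} is solvable and that $K_t$ nearly attains the minimum in \eqref{eqn:P}.

\section{Main Results}
The following statement contains Theorem~1 of \cite{rantzer} as its last sentence.

\begin{thm}
  Let $\beta>0$ and $\rho\ge0$ satisfy $\delta:=\beta^2\rho(\rho+2)<1$, and let $(A,B)\in\mathcal M_\beta$. Let $\Sigma_t\succ0$ and $\hat\Sigma_t$ be any matrices satisfying \eqref{eqn:rho}. Then \eqref{eqn:data} has a solution with
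  \begin{align}
    \frac{Q}{1+\delta}\preceq Q_t\preceq\frac{Q}{1-\delta},
    \label{eqn:interval}
  \end{align}
  and its minimizer $K_t$ satisfies
  \begin{align}
    I+K_t^\top K_t+(A+BK_t)^\top P(A+BK_t)\preceq cP
    \label{eqn:main}
  \end{align}
  with $c=(1+\delta)/(1-\delta)$. In particular, if $2\beta^2\rho(\rho+2)<1$, then \eqref{eqn:main} holds with $c=[1-2\beta^2\rho(\rho+2)]^{-1}$.
  \label{thm:main}
\end{thm}

\begin{rmk}
The reason behind the theorem is that model error can be moved into the stage cost. With $E=\hat M^\top P\hat M-M^\top PM$, equation \eqref{eqn:Q} becomes
\begin{align*}
  Q=(I-E)+\hat M^\top\Pi(Q)\hat M.
\end{align*}
Thus the true $Q$ solves the Riccati equation of the \emph{estimated} model exactly, with cost weight $I-E$ instead of $I$. This weight lies between $(1-\delta)I$ and $(1+\delta)I$, and scaling the weight scales the solution.
\end{rmk}

\begin{rmk}
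The upper bound in \eqref{eqn:interval} is also the first step in \cite{rantzer}, and our estimate of $E$ is a two-sided form of the calculation in Lemma~3 there. The second half of that proof bounds the size of $Q_t$, repeats the perturbation estimate around $Q_t$ with a larger constant, constructs a solution for the true system and identifies it with $Q$ by uniqueness. Here all of this is replaced by a change of sign in $\delta$.
\end{rmk}

\begin{rmk}
Equation \eqref{eqn:data} has at most one positive definite solution, and \eqref{eqn:P} has at most one positive semi-definite solution. The theorem therefore does not depend on how $Q_t$ and $P$ are selected. This standard fact is not used in the proof of Theorem~\ref{thm:main}, but a short verification is included in the Appendix.
\label{rmk:unique}
\end{rmk}

The interval \eqref{eqn:interval} contains more information than \eqref{eqn:main}. An error in the minimizer affects the minimum only to second order, as is known for certainty equivalence control from \cite{mania,simchowitz}. In the present setting this gives an explicit constant.

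\begin{cor}
  Under the assumptions of Theorem~\ref{thm:main}, inequality \eqref{eqn:main} holds with $c=1/(1-\delta^2)$.
  \label{cor:second}
\end{cor}

The closed loop bound in \cite[Corollary~2]{rantzer} inherits the improvement.

\begin{cor}
  Consider \eqref{eqn:loop} and let the assumptions of Theorem~\ref{thm:main} hold for all $t\ge t_0$. If $\gamma>\beta$ and
  \begin{align*}
    \alpha:=\beta^2+\frac{1-\beta^2/(1-\delta^2)}{1-\beta^2/\gamma^2}>0,
  \end{align*}
  then for all $T>t_0$
  \begin{align*}
    \alpha\sum_{t=t_0}^{T-1}\left(|x_t|^2+|K_tx_t|^2\right)
    \le|x_{t_0}|_P^2+\gamma^2\sum_{t=t_0}^{T-1}|B\epsilon_t+w_t|^2.
  \end{align*}
  \label{cor:gain}
\end{cor}

\section{Concluding remarks}
Theorem~\ref{thm:main} rests on two properties of the map $\Pi$, monotonicity and homogeneity, together with continuity to pass to a limit. The sharper constant also enlarges the certified robustness margin. Corollary~\ref{cor:gain} gives finite gain, for a sufficiently large $\gamma$, whenever $\delta^2(1+\beta^2)<1$. The corresponding condition in \cite{rantzer} is $2\delta(1+\beta^2)<1$. For large $\beta$, the admissible $\rho$ therefore grows from order $\beta^{-4}$ to order $\beta^{-3}$. In both cases \eqref{eqn:rho} is an assumption, and the design of excitation that enforces it is not addressed here.

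\begin{thebibliography}{99}
\bibitem{amann} H. Amann. Fixed point equations and nonlinear eigenvalue problems in ordered Banach spaces. \emph{SIAM Review}, 18(4):620--709, 1976.
\bibitem{astrom} K. J. {\AA}str\"om and B. Wittenmark. On self-tuning regulators. \emph{Automatica}, 9:185--199, 1973.
\bibitem{bartos} M. Bartos, J. K\"ohler, F. D\"orfler, and M. N. Zeilinger. Stability of certainty-equivalent adaptive LQR for linear systems with unknown time-varying parameters. arXiv:2511.08236, 2025.
\bibitem{bencherki} F. Bencherki and A. Rantzer. Adaptive control of positive systems with application to learning SSP. In \emph{Learning for Dynamics and Control}, 2025.
\bibitem{bradtke} S. Bradtke. Reinforcement learning applied to linear quadratic regulation. \emph{Advances in Neural Information Processing Systems}, 5, 1992.
\bibitem{goodwin} G. C. Goodwin, P. J. Ramadge, and P. E. Caines. Discrete time stochastic adaptive control. \emph{SIAM Journal on Control and Optimization}, 19(6):829--853, 1981.
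\bibitem{horn} R. A. Horn and C. R. Johnson. \emph{Matrix Analysis}. Cambridge University Press, second edition, 2013.
\bibitem{konstantinov} M. M. Konstantinov, P. Hr. Petkov, and N. D. Christov. Perturbation analysis of the discrete Riccati equation. \emph{Kybernetika}, 29(1):18--29, 1993.
\bibitem{lincoln} B. Lincoln and A. Rantzer. Relaxing dynamic programming. \emph{IEEE Transactions on Automatic Control}, 51(8):1249--1260, 2006.
\bibitem{lins} B. Lins. Bounded fixed point sets and Krasnoselskii iterates of Thompson metric nonexpansive maps. arXiv:2306.10333, 2023.
\bibitem{mania} H. Mania, S. Tu, and B. Recht. Certainty equivalence is efficient for linear quadratic control. \emph{Advances in Neural Information Processing Systems}, 32, 2019.
\bibitem{newton} R. Newton, L. Balzano, and P. Seiler. A frequency domain approach to bounding Riccati equation perturbations. arXiv:2609.38515, 2026.
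\bibitem{rantzer} A. Rantzer. Linear quadratic dual control. arXiv:2312.06014, 2023.
\bibitem{rantzerL4DC} A. Rantzer. A data-driven Riccati equation. In \emph{Learning for Dynamics and Control}, PMLR 242:504--513, 2024.
\bibitem{rohrs} C. Rohrs, L. Valavani, M. Athans, and G. Stein. Robustness of continuous-time adaptive control algorithms in the presence of unmodeled dynamics. \emph{IEEE Transactions on Automatic Control}, 30(9):881--889, 1985.
\bibitem{simchowitz} M. Simchowitz and D. J. Foster. Naive exploration is optimal for online LQR. In \emph{International Conference on Machine Learning}, 2020.
\end{thebibliography}

\section{Appendix: Proofs}
\begin{pf*}{Proof of Theorem~\ref{thm:main}.}
Both $P\preceq Q^{xx}$ and $M^\top PM=Q-I$ are at most $\beta^2I$. Hence $G=P^{1/2}M$ and $D=P^{1/2}(\hat M-M)$ satisfy $\|G\|\le\beta$ and $\|D\|\le\beta\rho$, so
\begin{align*}
  E:=\hat M^\top P\hat M-M^\top PM=G^\top D+D^\top G+D^\top D
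\end{align*}
has norm at most $2\beta^2\rho+\beta^2\rho^2=\delta$. For $s>0$, equations \eqref{eqn:Q} and \eqref{eqn:F} give
\begin{align*}
  F(Q/s)-Q/s=\big[(s-1)I+E\big]/s.
\end{align*}
The right hand side is $\succeq0$ for $s=1+\delta$ and $\preceq0$ for $s=1-\delta$. Since $F$ preserves order, its iterates starting from $Q/(1+\delta)$ increase and remain below $Q/(1-\delta)$. They therefore converge, and by continuity the limit $Q_t$ solves \eqref{eqn:data} and satisfies \eqref{eqn:interval}.

With $L=\begin{bmatrix}I&K_t^\top\end{bmatrix}^\top$, the left hand side of \eqref{eqn:main} is $L^\top QL$, and \eqref{eqn:interval} gives
\begin{align*}
  L^\top QL\preceq(1+\delta)L^\top Q_tL=(1+\delta)\Pi(Q_t)\preceq\frac{1+\delta}{1-\delta}P.
\end{align*}
The last claim follows from $(1+\delta)(1-2\delta)\le1-\delta$.
\end{pf*}

\begin{pf*}{Proof of Remark~\ref{rmk:unique}.}
We use a familiar argument for order preserving subhomogeneous maps; see \cite{lins} for the Riccati map from this viewpoint. Let $X,Y\succ0$ be fixed points of $F$ and let $s$ be the least number with $X\preceq sY$. Then
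\begin{align*}
  X=F(X)\preceq F(sY)=sY-(s-1)I.
\end{align*}
If $s>1$, this gives $X\prec sY$, contradicting minimality. Hence $X\preceq Y$, and $X=Y$ by symmetry. The same argument with $M$ in place of $\hat M$ applies to \eqref{eqn:Q}, and hence to \eqref{eqn:P}.
\end{pf*}

\begin{pf*}{Proof of Corollary~\ref{cor:second}.}
The calculation is the one behind the Kantorovich and Wielandt inequalities \cite[Sec.~7.4]{horn}. Let $\bar K$ be the minimizer for $Q$, fix $x$ and put
\begin{align*}
  z&=\begin{bmatrix}x\\K_tx\end{bmatrix},&
  \bar z&=\begin{bmatrix}x\\\bar Kx\end{bmatrix},&
  d&=z-\bar z.
\end{align*}
The first block of $d$ is zero, so the formula for the minimizer gives $d^\top Q\bar z=d^\top Q_tz=0$. By \eqref{eqn:interval}, the matrix $H=Q-(1-\delta^2)Q_t$ satisfies $-\delta Q\preceq H\preceq\delta Q$, that is, $\|Q^{-1/2}HQ^{-1/2}\|\le\delta$. Consequently
\begin{align*}
  |d|_Q^2=d^\top Qz=d^\top Hz\le\delta|d|_Q|z|_Q.
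\end{align*}
Thus $|d|_Q\le\delta|z|_Q$ and
\begin{align*}
  |x|_P^2=|\bar z|_Q^2=|z|_Q^2-|d|_Q^2\ge(1-\delta^2)|z|_Q^2,
\end{align*}
which is \eqref{eqn:main} with $c=1/(1-\delta^2)$.
\end{pf*}

\begin{pf*}{Proof of Corollary~\ref{cor:gain}.}
We follow the dissipation argument in \cite{rantzer}. Put $c=1/(1-\delta^2)$, $\theta=\beta^2/\gamma^2$, $v_t=B\epsilon_t+w_t$ and $\ell_t=|x_t|^2+|K_tx_t|^2$. Then
\begin{align*}
  |x_{t+1}|_P^2
  &\le\frac{|(A+BK_t)x_t|_P^2}{1-\theta}+\frac{|v_t|_P^2}{\theta}\\
  &\le\frac{c|x_t|_P^2-\ell_t}{1-\theta}+\gamma^2|v_t|^2\\
  &\le|x_t|_P^2-\alpha\ell_t+\gamma^2|v_t|^2.
\end{align*}
The first step is convexity, the second uses Corollary~\ref{cor:second} and $P\preceq\beta^2I$, and the third uses $c/(1-\theta)\ge1$ and $|x_t|_P^2\le\beta^2\ell_t$. The terms $|x_t|_P^2$ telescope when the inequalities for $t=t_0,\ldots,T-1$ are added, and the bound follows.
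\end{pf*}

\end{document}
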